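# Learning to Stabilize Smooth Plants With Prior Information: The Exponent e

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning with prior information (w.p.i.), in the sense of Campi and Vidyasagar, is studied in closed loop. The plant is $x_{t+1}=f(x_t)+u_t+w_t$, with a bounded disturbance. The derivatives of the unknown function $f$, of orders $i=0,\dots,k$ with $k\ge2$, are bounded by $L(i!)^2(1+|x|)^{1-i}$. For large $L$, no deterministic controller keeps the state bounded for all such plants. It is shown that, for every prior, some controller does so for almost all of them, and the price of learning is evaluated. For scalar plants, at fixed confidence and under the worst prior, the logarithm of the best achievable peak of the state is $L^{e_k+o(1)}$. Here $e_2=3$, $e_3=11/4$, and $e_\infty$ is Euler's number $e$. In dimension $d$ the exponent is $d^2/2+O(d^{3/2})$. If the derivative bounds are allowed to grow by a factor $(\log|x|)^\gamma$, the scalar class is stabilizable w.p.i. if and only if $\gamma\le1/e_k$.**

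***Index Terms*—Adaptive control, Bayesian learning, capability of feedback, Gaussian processes, learning theory.**

## I. Introduction and Problem Definition

### A. A Classical Problem: Worst-Case Stabilization

Consider the plant

$$x_{t+1}=f(x_t)+u_t+w_t,\qquad x_t,u_t,w_t\in\mathbb R^d, \tag{1}$$

where $f$ is unknown. A *controller* is a sequence of Borel maps giving $u_t$ as a function of $x_0,\dots,x_t$. It *stabilizes* $f$ if $\sup_t(|x_t|+|u_t|)<\infty$ for every $x_0$ and every bounded sequence $\{w_t\}$. A known $f$ is stabilized by $u_t=-f(x_t)$, so the whole difficulty is one of learning. Each step supplies one labeled sample, and the error made on that sample displaces the next one.

For $k\in\{2,3,\dots,\infty\}$, $L>0$ and $\gamma\ge0$, let $\mathcal F_k(L,\gamma)$ be the class of $C^k$ maps $f$ with

$$|\partial^\alpha f(x)|\le L\,(|\alpha|!)^2(1+|x|)^{1-|\alpha|}\log^\gamma(e+|x|),\qquad |\alpha|\le k. \tag{2}$$

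Norms of vectors are Euclidean. For $\gamma=0$, condition (2) says that $f$ has gain of order $L$ and is equally smooth on every scale. The factorials matter only when $k=\infty$.

Fix a smooth function $\varphi$ on $\mathbb R^d$ that equals 1 for $1\le|z|\le2$, vanishes outside $1/2\le|z|\le4$, and satisfies $|\partial^\alpha\varphi|\le C^{|\alpha|+1}(|\alpha|!)^{3/2}$. Such cutoff functions exist [3, Secs. 1.3–1.4].

*Example 1:* Given a controller, take $w=0$ and $|x_0|\ge1$. Successively set $f(x_t)=\pm16x_t$, with a sign that makes $|x_{t+1}|\ge16|x_t|$. The function $\sum_t\pm16x_t\,\varphi(x/|x_t|)$ takes these values. It lies in $\mathcal F_\infty(L,0)$ if $L$ exceeds a constant. It also lies in any given $\mathcal F_\infty(L,\gamma)$ with $\gamma>0$ if $|x_0|$ is large. Hence no controller stabilizes the whole of any of these classes. □

### B. Earlier Results on the Capability of Feedback

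The closest result is that of Xie and Guo [9]. For $d=1$, one controller can stabilize all plants of generalized Lipschitz norm at most $L$ if and only if $L<3/2+\sqrt2$. Liu has recently studied the worst-case problem in $\mathbb R^d$ [5], and for power laws with an unknown exponent [6].

Limits under a prior are known for parametric families. Guo [2] showed that the plant with $f(x)=\theta x^b$, a Gaussian parameter $\theta$ and Gaussian noise is almost surely stabilizable exactly when $b<4$. Liu and Li [7] showed that moderate growth on a sparse set of states can suffice.

Campi and Vidyasagar [1] developed a nonparametric theory of learning in which the target has a prior and a set of targets of small probability may be given up. Direct inverse control is one of their motivations. They proved that, with a fixed sampling distribution on $\mathbb R^d$, every class of measurable $[0,1]$-valued functions is learnable in this sense. They therefore asked for notions lying between this one and worst-case learnability.

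### C. Stabilization With Prior Information

Closing the loop produces such a notion. Priors are Borel probabilities for the topology of locally uniform convergence. As in the distribution-free setting of [1], only the target is averaged. The initial state and the disturbance may depend on it arbitrarily.

*Definition 1 (Stabilizability W.P.I.):* A class is *stabilizable w.p.i.* if, for every prior $Q$ on it, some controller stabilizes $Q$-almost every $f$. □

*Definition 2 (Transient Complexity):* For $0<\delta<1$, let $N(L,\delta)$ be the infimum of the numbers $N$ with the following property. For every prior on $\mathcal F_k(L,0)$, there are a controller and a set of plants of probability at least $1-\delta$ on which $\sup_t|x_t|\le2^N$ whenever $|x_0|\le1$ and $\sup_t|w_t|\le1$. □

Thus $N$ counts the doublings of the state that must be accepted while learning. It takes the place of the sample complexity. Put

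$$e_k:=\sum_{i=0}^\infty\prod_{l=1}^i\frac1{\min(l,k)}.$$

Then $e_\infty=e$, and for finite $k$,

$$e_k=\sum_{i=0}^{k-1}\frac1{i!}+\frac1{(k-1)(k-1)!}.$$

The first values are $3,\ 11/4,\ 49/18$. Put also

$$E_d^-:=\frac{d(d+1)}2,\qquad E_d^+:=\frac{d^2}2+\sqrt2\,d^{3/2}+3d.$$

The following statements are proved for every $2\le k\le\infty$.

1) For $d=1$, the class $\mathcal F_k(L,\gamma)$ is stabilizable w.p.i. if and only if $\gamma\le1/e_k$.
2) For $d=1$ and fixed $\delta$, $N(L,\delta)=L^{e_k+o(1)}$ as $L\to\infty$.
3) In dimension $d$, the corresponding exponents lie between $E_d^-$ and $E_d^+$.

The origin of $e$ can be seen informally. Suppose that $i$ samples and the current state lie within relative distance $L^{-a_i}$ of a point. Interpolation then places the next state within $L\cdot L^{-ia_i}$ of that point, so $a_{i+1}=ia_i-1$. This sequence stays positive exactly when $a_1\ge1/1!+1/2!+\cdots=e-1$. The initial precision has to be guessed from a range of size $L$, and the guess is right with probability about $L^{-e}$. The harder task is to show that no controller has a better exponent.

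Several tools are borrowed. Switching among candidate controllers is classical [8], and drawing a candidate at random is in the spirit of [1, Procedure 2]. The determinant argument in Lemma 2 is standard in least-squares theory [4]. Proving instability from conditional Gaussian laws and summable failure probabilities follows [2] and [7].

Section II solves a local control problem, and Section III constructs unfavorable priors. Stabilizability is treated in Section IV and transient complexity in Section V. Section VI lists what remains open. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the controller or on the large parameter $\Lambda$.

## II. Capturable Classes of Functions

Let $\mathcal G_k(\Lambda)$ consist of the $C^k$ maps $g$ from the closed unit ball into $\mathbb R^d$ with $|\partial^\alpha g|\le\Lambda(|\alpha|!)^2$ for $|\alpha|\le k$. Consider

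$$y_{t+1}=g(y_t)+v_t+\omega_t. \tag{3}$$

*Definition 3 (Capturability):* The classes $\mathcal G_k$ are *capturable with exponent $E$* if there are constants $c,H>0$ and, for all large $\Lambda$, a randomized controller for (3) with $|v_t|\le2\Lambda$ and the following property. For every $g\in\mathcal G_k(\Lambda)$ there is a *success event* of probability at least $c\Lambda^{-E}$ on which $|y_t|\le1$ for all $t$, whenever

$$|y_0|\le\Lambda^{-H},\qquad \sup_t|\omega_t|\le\bar\omega:=\exp(-\log^3\Lambda).$$

The success event must be a Borel condition on $g$ and the random draws alone. □

Below, every estimate of a value of $g$ is projected onto the ball of radius $\Lambda$ before it is used in $v_t$. This cannot increase its error.

For $d=1$, put $n:=\min(k,\lfloor\log\Lambda\rfloor)$. The controller retains some states as *nodes*. The value recorded at a node $y_s$ is $y_{s+1}-v_s$, which is within $\bar\omega$ of $g(y_s)$.

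*Procedure 1:*

1) Draw $v_0$ uniformly from $[-2\Lambda,2\Lambda]$, and make $y_0$ a node.
2) At time $t\ge1$, if $y_t$ is within $\Lambda^{-4}$ of a node, let $-v_t$ be the value recorded at a nearest node.
3) Otherwise, let $-v_t$ be the value at $y_t$ of the Lagrange polynomial through the recorded values. If there are fewer than $n$ nodes, make $y_t$ a node. □

*Lemma 1:* For $d=1$, the classes $\mathcal G_k$ are capturable with exponent $e_k$.

*Proof:* Take $H=4$. Set $a_{n+1}=a_n=1/(n-1)$ and $a_i=(1+a_{i+1})/i$ for $i<n$. The last relation also holds for $i=n$, and unwinding it gives $1+a_1=e_n$. Define

$$r_1=\frac{\Lambda^{-a_1}}{256},\qquad r_i=\frac{\Lambda^{-a_i}}{32\,i}\quad(2\le i\le n),\qquad r_{n+1}=r_n.$$

Downward induction gives $a_i-a_{i+1}\ge1/(i(i+1))$ for $i<n$. Since $\log\Lambda\ge n$, it follows that $\Lambda^{a_i-a_{i+1}}\ge e^{1/i}\ge(i+1)/i$. Hence the radii are nondecreasing. They lie in $[\Lambda^{-2}/256,\,1/2]$, and

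$$\Lambda(2ir_i)^i\le r_{i+1}/2,\qquad 1\le i\le n. \tag{4}$$

Indeed, (4) is an equality for $i=1$, and for $i\ge2$ it follows from $16^{-i}\le1/(64(i+1))$.

The success event is $|g(0)+v_0|\le r_1/2$. Its probability is $\Lambda^{-e_n}/1024$. This is at least $c\Lambda^{-e_k}$, because either $n=k$, or $n>\log\Lambda-1$ and $e_n-e_k\le1/(n-1)$.

On this event we claim the following: if there are $i$ nodes before the step at time $t\ge1$, then these nodes and $y_t$ lie in $[-r_i,r_i]$.

For $t=1$ we have $|y_1|\le r_1/2+\Lambda^{-3}+\bar\omega\le r_1$. Step 2 gives $|y_{t+1}|\le\Lambda^{-3}+2\bar\omega\le r_1$, so it preserves the claim. In Step 3, interpolation of exact values would have error at most

$$\Lambda(i!)^2\frac{(2r_i)^i}{i!}\le\Lambda(2ir_i)^i.$$

The nodes are $\Lambda^{-4}$-separated, so each Lagrange basis polynomial has modulus at most $\Lambda^{4n}$ at $y_t$. By (4),

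$$|y_{t+1}|\le r_{i+1}/2+(n\Lambda^{4n}+1)\bar\omega\le r_{i+1}$$

for large $\Lambda$. This proves the claim and the lemma. □

In dimension $d$, guessing the whole Jacobian would cost a factor $\Lambda^{-d^2}$ in probability. The next procedure asymptotically halves the exponent, because it needs luck only in the directions not yet learned. Put

$$\beta=1+\sqrt{d/2},\qquad r=\Lambda^{-\beta},\qquad\theta=1-1/\beta,\qquad m=\lfloor d/\theta\rfloor+1.$$

*Procedure 2:*

1) Draw $v_0$ uniformly from the ball of radius $2\Lambda$, and record $b=y_1-v_0$.
2) For $1\le t\le m+1$, form the estimate $\hat g_t(y)=b+J_ty$, where
$$P_t=I+r^{-4}\sum_{1\le s<t}y_sy_s^T,\qquad J_t=r^{-4}\sum_{1\le s<t}(y_{s+1}-v_s-b)\,y_s^TP_t^{-1}.$$
3) For $1\le t<m$, apply $v_t=-\hat g_t(y_t)+\zeta_t$, with independent $\zeta_t$ uniform in the ball of radius $2r$. Apply $v_m=-\hat g_m(y_m)$, and $v_t=-\hat g_{m+1}(y_t)$ for $t>m$. □

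*Lemma 2:* For every $d$ and $k\ge2$, the classes $\mathcal G_k$ are capturable with exponent $E_d^+$.

*Proof:* Consider first the *nominal run*, in which $y_0=0$ and $\omega=0$. Then $b=g(0)$. Write $g(y)=b+Jy+R(y)$, where $\|J\|\le C\Lambda$ and $|R(y)|\le C\Lambda|y|^2$. Let $\|y\|_t^2=y^TP_t^{-1}y$. We have

$$J_t-J=\Big(-J+r^{-4}\sum_{1\le s<t}R(y_s)y_s^T\Big)P_t^{-1},$$

and $\|y_s\|_t\le r^2$ for $s<t$. As long as the earlier states have norm at most $r$, the Cauchy–Schwarz inequality therefore gives

$$|g(y)-\hat g_t(y)|\le C_1\Lambda(\|y\|_t+r^2),\qquad |y|\le r.$$

Put $h=r/(8C_1\Lambda)$. Since $\beta>1$, for large $\Lambda$,

$$|y|\le r,\quad\|y\|_t\le2h\quad\Longrightarrow\quad|g(y)-\hat g_t(y)|\le r/2. \tag{5}$$

Call $P_t$ *saturated* if all its eigenvalues exceed $r^2/(4h^2)$. Define the ellipsoid

$$\mathcal E_t=\{y:\ \|y\|_t^2/h^2+4|y|^2/r^2\le1\}.$$

Let $K_t=\mathcal E_t$ if $P_t$ is saturated, and $K_t=\{y\in\mathcal E_t:\|y\|_t^2\ge h^2/8\}$ otherwise. The success event is that the nominal run has $y_t\in K_t$ for $t=1,\dots,m$.

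We bound the volume of $K_t$, assuming $y_s\in K_s$ for $1\le s<t$. In the saturated case it is at least $cr^d$. Otherwise, $K_t$ contains all points of $\mathcal E_t$ whose coordinate along a shortest axis is at least half that semiaxis. It thus fills a fixed fraction of $\mathcal E_t$. Each eigenvalue $\lambda$ of $P_t$ lies in $[1,C\Lambda^{2\beta}]$, so the corresponding semiaxis is at least

$$cr\min(1,\sqrt\lambda/\Lambda)\ge cr\,\lambda^{1/(2\beta)}/\Lambda.$$

The matrices $P_s$ increase with $s$, so all the earlier ones are unsaturated too. Consequently,

$$\det P_t=\prod_{1\le s<t}\big(1+r^{-4}\|y_s\|_s^2\big)\ge c\Lambda^{2\beta\theta(t-1)}. \tag{6}$$

In both cases, $\operatorname{vol}K_t\ge cr^d\Lambda^{-(d-(t-1)\theta)^+}$.

The state $y_1$ is uniform in a ball of radius $2\Lambda$ containing $K_1$. For $2\le t\le m$, by (5), $y_t$ is conditionally uniform in a ball of radius $2r$ containing $K_t$. The success probability is therefore at least $c\Lambda^{-E}$, with

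$$E=d(\beta+1)+\sum_{i\ge0}(d-i\theta)^+\le d(\beta+2)+\frac{d^2}{2\theta}=E_d^+.$$

On success, $P_{m+1}$ is saturated. Otherwise (6) would contradict $\det P_{m+1}\le C\Lambda^{2\beta d}$, because $\theta m>d$. Hence (5) gives $|y_{m+1}|\le r/2$, and $|g-\hat g_{m+1}|\le r/2$ on the whole ball of radius $r$.

Now consider an actual run with the same draws. The quantities $y_1,\dots,y_{m+1}$, $b$ and $J_{m+1}$ are computed from $y_0,\omega_0,\dots,\omega_m$ in a bounded number of operations. These are evaluations of $g$, sums, products, projections, and inversions of matrices that are at least $I$. Each has Lipschitz constant at most $\Lambda^C$ on the range involved. If $H=H(d)$ is large, induction over the operations shows that all these quantities are within $r/10$ of their nominal values. Then $|y_{m+1}|\le r$. For $t>m$, the bound $|y_t|\le r$ implies $|y_{t+1}|\le r/2+r/5+\bar\omega\le r$. □

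## III. Priors That Resist Capture

In this section the controller is arbitrary and $w=0$. One argument covers two *schemes*, each specified by an integer $n$, weights $D_1\ge\cdots\ge D_n\ge1$, and orders $\nu_i\ge1$.

- *Point scheme* ($d=1$): $n$ is arbitrary, $D_i=1$, and $\nu_i=\min(i,\kappa)$. Here $\kappa>k$ is real if $k<\infty$, and $\kappa=\infty$ otherwise.
- *Hull scheme* (any $d$): $n=d$, $D_i=d-i+1$, and $\nu_i=1$.

Define

$$p_1=1,\qquad p_{i+1}=\nu_ip_i,\qquad E=\sum_{i=1}^nD_i/p_i.$$

In the point scheme, $E\to e_k$ as $n\to\infty$ and, for finite $k$, $\kappa\downarrow k$. In the hull scheme, $E=E_d^-$. Constants may depend on the scheme.

### A. Construction of the Prior

Let $\Phi:\mathbb R^d\to\mathbb R^d$ have independent components of the form

$$\varphi(z)\sum_{|\alpha|\le n}\xi_\alpha z^\alpha.$$

In the point scheme with $k<\infty$, add the term

$$\sum_{l\ge2}\ \sum_{2^l\le|m|\le2^{l+1}}\xi_{l,m}\,2^{-\kappa l}\,\psi(2^lz-m),$$

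where $\psi$ is smooth, equals 1 on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. All coefficients $\xi$ are independent standard Gaussians. The random variable

$$\|\Phi\|:=\sup_{|\alpha|\le k}\ \sup_z\ 5^{|\alpha|}|\partial^\alpha\Phi(z)|/(|\alpha|!)^2$$

has finite moments of all orders. For the polynomial term this follows from the bounds on $\varphi$. The added term contributes at most $C\sum_l2^{-(\kappa-k)l}\max_m|\xi_{l,m}|$, and every $L^q$ norm of the maximum is $O(\sqrt l)$.

Given amplitudes $\sigma_j>0$ and independent copies $\Phi_j$ of $\Phi$, set

$$f(x)=\sum_{j\ge0}\sigma_j2^j\,\Phi_j(x/2^j). \tag{7}$$

The $j$th term is supported in the annulus $\mathcal A_j=\{2^{j-1}\le|x|\le2^{j+2}\}$. A point lies in at most four annuli, and $2^{j-1}\le1+|x|\le5\cdot2^j$ on $\mathcal A_j$. Thus

$$|\partial^\alpha f(x)|\le8(|\alpha|!)^2(1+|x|)^{1-|\alpha|}\max_{j:\,x\in\mathcal A_j}\sigma_j\|\Phi_j\|. \tag{8}$$

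For $x_t\ne0$, let $j_t=\lfloor\log_2|x_t|\rfloor$, and let $Z_t$ be the set of earlier states in $\mathcal A_{j_t}$. Let $\rho_t$ be the smaller of $|x_t|$ and the distance from $x_t$ to $Z_t$ (point scheme) or to the affine hull of $Z_t$ (hull scheme). The distance to the empty set is infinite. Put $\rho_t=0$ if $x_t=0$.

*Lemma 3:* Suppose $|x_t|\ge1$. Given $x_0,\dots,x_t$, the state $x_{t+1}$ is Gaussian with covariance $s^2I$. If $Z_t$ is empty, then $s\ge c\sigma_{j_t}|x_t|$. If $Z_t$ has at most $i$ points, where $1\le i<n$, then

$$s\ge c\,\sigma_{j_t}|x_t|\,(\rho_t/|x_t|)^{\nu_i}.$$

*Proof:* Each state is a function of the earlier observed values of $f$. The posterior is therefore the same as for a fixed design, and its components are independent with equal variances. Write each component of $f(x)$ as the inner product of the Gaussian coefficients with a feature vector of $x$. Then $s$ is the distance from the feature vector of $x_t$ to the span of the earlier ones. Hence $s\ge|\chi(x_t)|$ for every combination $\chi$ of the basis functions in (7) that vanishes at the earlier states and has coefficient vector of norm at most 1.

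We use only the block $j=j_t$, with $z=x/2^j$. Its basis functions carry the factor $\sigma_j2^j\ge\sigma_j|x_t|/2$. If $Z_t$ is empty, take $\varphi$.

In the hull scheme, multiply $\varphi$ by an affine function with unit gradient that vanishes on $Z_t/2^j$ and has modulus at least $\rho_t/2^j$ at $x_t/2^j$. Its coefficients are bounded.

In the point scheme, multiply $\varphi$ by $\prod_{x'\in Z_t}(z-x'/2^j)$. The coefficients are again bounded, and the modulus at $x_t/2^j$ is at least $(\rho_t/|x_t|)^i$.

If $k<\infty$ and $\rho_t>0$, there is a second choice in the point scheme. Take $l$ with $\rho_t/16<2^{j-l}\le\rho_t/8$, and let $m$ be an integer nearest to $2^{l-j}x_t$. The corresponding bump vanishes at all earlier states. Its value at $x_t$ is $2^{-\kappa l}\ge c(\rho_t/|x_t|)^\kappa$. The better of the two choices gives the order $\nu_i$. □

### B. The Escape Estimate

Let $M_t=\max_{s\le t}|x_s|$. Call $t$ a *leap* if $t=0$ or $|x_t|>8M_{t-1}$, and a *return* otherwise. Each annulus contains at most one leap state. At a leap, $Z_t$ is empty and $\rho_t=M_t$.

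Put $G=(p_n+1)E+1$. A leap $\tau$ is *$\Lambda$-fresh* if

1) $M_\tau\Lambda^{-G}\ge1$;
2) all earlier return states have norm at most $M_\tau\Lambda^{-G}$;
3) $\sigma_j\ge\Lambda$ whenever $2^j\ge M_\tau\Lambda^{-G}$.

*Lemma 4:* Let $\Lambda$ be large and let the stopping time $\tau$ be $\Lambda$-fresh. There is a later stopping time $\tau'$ such that, with conditional probability at least $1-(\log\Lambda)^C\Lambda^{-E}$, the time $\tau'$ is a leap and $M_{\tau'}\Lambda^{-G-1}$ is at least $M_\tau$ and at least the norm of every earlier return state.

*Proof:* We assign to each step a cost that measures how unexpectedly close the state lands to the earlier data. For $s\ge\tau$, let $i(s)$ be the number of returns in $(\tau,s]$. Set

$$S_s=\begin{cases}\Lambda M_s,&s\text{ a leap},\\ \Lambda M_s(\rho_s/M_s)^{\nu_{i(s)}},&s\text{ a return},\end{cases}$$

$$\lambda_{s+1}=\min\{E,\ \log_\Lambda^+(S_s/\rho_{s+1})\}.$$

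The step from $s$ to $s+1$ costs $D_{i(s)+1}\lambda_{s+1}$. Put $\eta=\log_\Lambda8$ and $q=\lceil G+E+1\rceil$. Stop with *failure* as soon as the total cost reaches $(1-\eta)E$. Otherwise, stop as soon as $q+1$ consecutive times, none earlier than $\tau$, have been leaps. Let $\tau'$ be the time of stopping.

*Step 1: Low cost permits few returns.* Suppose that the total cost is still below $(1-\eta)E$. Then no $\lambda_s$ so far has reached $E$, so $\rho_s\ge S_{s-1}\Lambda^{-\lambda_s}$. If $s$ is the $i$th return, write

$$b_i=\log_\Lambda(M_s/\rho_s)\ge0,\qquad\mu_i=\lambda_s.$$

Whether $s-1$ is a leap or a return, $S_{s-1}\ge M_{s-1}\Lambda^{1-\nu_{i-1}b_{i-1}}$, with the convention $\nu_0b_0=0$. Also $M_s\le8M_{s-1}$. Hence

$$b_i\le\nu_{i-1}b_{i-1}+\mu_i-(1-\eta).$$

Dividing by $p_i$ and iterating gives

$$0\le\frac{b_i}{p_i}\le\sum_{l=1}^i\frac{\mu_l-(1-\eta)}{p_l}. \tag{9}$$

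Suppose that $n$ returns have occurred. Multiply (9) by $D_i-D_{i+1}\ge0$, with $D_{n+1}=0$, and sum over $i$. This yields

$$\sum_lD_l\mu_l\ge\sum_lD_l\mu_l/p_l\ge(1-\eta)E,$$

a contradiction. So $i(s)<n$ for $s<\tau'$, all costs are well defined, and $\tau'-\tau\le n(q+1)$. Moreover, (9) gives $b_i\le p_iE$. Therefore

$$\min(\rho_s,S_s)\ge M_s\Lambda^{-p_nE},\qquad\tau\le s<\tau'. \tag{10}$$

*Step 2: High cost is improbable.* Fix $s$ with $\tau\le s<\tau'$, condition on the past, and write $D=D_{i(s)+1}$. Call $j$ *relevant* if $2^{j+1}>M_s\Lambda^{1-G}$. For such $j$ we have $2^{j-1}>M_\tau\Lambda^{-G}$. By freshness, $\sigma_j\ge\Lambda$, and $\mathcal A_j$ contains no return state from before $\tau$. It thus contains at most $i(s)+1$ of the states $x_0,\dots,x_s$.

By (10), $j_s$ is relevant. If $s$ is a return, $Z_s$ consists of at most one leap state and $i(s)-1$ return states. Since $|x_s|\le M_s$ and $\nu_i\ge1$, Lemma 3 shows that $x_{s+1}$ has conditional standard deviation at least $cS_s$ in every direction. The same holds if $s$ is a leap.

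Let $0<y<E$ and $a=S_s\Lambda^{-y}$. By (10), $a\ge M_s\Lambda^{1-G}$. If $\lambda_{s+1}>y$, then $\rho_{s+1}<a$. So either $|x_{s+1}|<a$, or there is a relevant $j$ with $2^{j-1}\le M_s$ such that $x_{s+1}$ is within $a$ of

- one of the at most $n$ earlier states in $\mathcal A_j$, in the point scheme;
- their affine hull, of codimension at least $d-i(s)=D$, in the hull scheme.

There are $O(\log\Lambda)$ such indices $j$. Each of these events has Gaussian probability at most $C(a/S_s)^D$, whatever the mean. Hence

$$\Pr\{\lambda_{s+1}>y\mid x_0,\dots,x_s\}\le C(\log\Lambda)\Lambda^{-Dy}.$$

Integrating over $0<y<E$ shows that $\Lambda^{D\lambda_{s+1}}$ has conditional mean at most $C\log^2\Lambda$. By iterated conditioning and Markov's inequality, failure has probability at most

$$(C\log^2\Lambda)^{n(q+1)}\Lambda^{-(1-\eta)E}.$$

Since $\Lambda^\eta=8$, this has the asserted form.

*Step 3: Without failure the state escapes.* In that case the times $\tau'-q,\dots,\tau'$ are leaps. Between consecutive leaps, $M_{s+1}\ge M_s\Lambda^{1-\lambda_{s+1}}$. Therefore

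$$M_{\tau'}\ge\Lambda^{q-E}M_{\tau'-q}\ge\Lambda^{G+1}M_{\tau'-q}.$$

Finally, $M_{\tau'-q}$ bounds $M_\tau$ and the norms of all return states before $\tau'$. □

## IV. Connections Between Growth and Stabilizability W.P.I.

Suppose that the classes $\mathcal G_k$ are capturable with exponent $E$ for $\Lambda\ge\Lambda_0$. Enlarge $\Lambda_0$ so that $\Lambda_0\ge3$ and $\log^2\Lambda_0\ge H+1$. Given $L$ and $\gamma$, put

$$\Lambda(A)=\max\{\Lambda_0,\ 4L\log^\gamma(e+3A^2)\}.$$

Choose $A_1$ so that $A\ge\exp(\log^3\Lambda(A))$ for all $A\ge A_1$, with equality at $A_1$ if $\gamma=0$. Define

$$\Lambda_j=\Lambda(A_j),\qquad T_j=\Lambda_j^{H+1}A_j,\qquad A_{j+1}=4\Lambda_jT_j.$$

Fix a vector $\bar z$ of length 2.

*Algorithm 1:* Initially, and whenever a stage ends, start the first stage $j$ that is later than all stages used so far and for which the current state satisfies $|x|\le A_j$. Stage $j$ runs as follows.

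1) Apply $u=T_j\bar z$ once.
2) In the coordinates $x=T_j(\bar z+y)$ and $u=T_j(\bar z+v)$, run the capturing controller for $\Lambda_j$. Each stage has its own independent draws.
3) End the stage as soon as $|y|>1$. □

*Lemma 5:* Let $f\in\mathcal F_k(L,\gamma)$ and suppose that

$$\sup_t|w_t|\le A_j\exp(-\log^3\Lambda_j). \tag{11}$$

Then all states of stage $j$, including the one at which it ends, have norm at most $A_{j+1}$. The stage never ends on an event of probability at least $c\Lambda_j^{-E}$ that depends only on $f$ and the draws of that stage.

*Proof:* In the new coordinates, (1) becomes (3) with $g(y)=f(T_j(\bar z+y))/T_j$ and $\omega=w/T_j$. For $|y|\le1$ we have $T_j\le|x|\le3T_j\le3A_j^2$. Thus (2) gives $g\in\mathcal G_k(\Lambda_j)$. After Step 1,

$$|y|\le(\Lambda_jA_j/2+A_j)/T_j\le\Lambda_j^{-H},$$

and (11) gives the required bound on $\omega$. So Definition 3 applies. A step taken from $|y|\le1$ leads to $|x|\le T_j(3+3\Lambda_j)\le A_{j+1}$. □

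*Theorem 1:* Let $2\le k\le\infty$, $L>0$ and $\gamma\ge0$.

1) For $d=1$, the class $\mathcal F_k(L,\gamma)$ is stabilizable w.p.i. if and only if $\gamma\le1/e_k$.
2) For any $d$, it is stabilizable w.p.i. if $\gamma\le1/E_d^+$, and it is not if $\gamma>1/E_d^-$.

In the negative cases there is a prior under which every controller stabilizes with probability zero.

*Proof:* For sufficiency, let $E$ be the exponent in Lemma 1 or Lemma 2, and assume $\gamma E\le1$. Since $\log A_{j+1}-\log A_j=O(\log\log A_j)$, we have $\log A_j=O(j\log j)$. Hence $\Lambda_j^E=O(j\log j)$ and $\sum_j\Lambda_j^{-E}=\infty$.

Fix $f$. By the second Borel–Cantelli lemma, almost surely infinitely many of the events in Lemma 5 occur. Take any $x_0$ and any bounded disturbance. Condition (11) holds for all large $j$. If infinitely many stages were used, then by Lemma 5 no stage would be skipped from some point on. One of the stages used would then never end, a contradiction. So some stage lasts forever, and the state and input remain bounded.

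This holds almost surely for each $f$. Given a prior $Q$, Fubini's theorem allows the draws to be fixed so that the resulting deterministic controller stabilizes $Q$-almost every $f$.

For necessity, choose a scheme of Section III and $\gamma'<\gamma$ with $\gamma'E>1$. Use (7) with $\sigma_j=\sigma(j+1)^{\gamma'}$. Since $\|\Phi\|$ has all moments, $\sup_j\|\Phi_j\|(j+1)^{\gamma'-\gamma}$ is almost surely finite. By (8), a small enough $\sigma>0$ gives $f\in\mathcal F_k(L,\gamma)$ with positive probability.

Fix a controller and put $\tilde\Lambda_m=\sigma m^{\gamma'}$. For large $m_0$, start from $|x_0|=2^{m_0}\tilde\Lambda_{m_0}^G$ with $w=0$. Apply Lemma 4 successively with $\tilde\Lambda_m$, for $m=m_0,m_0+1,\dots$. The inductive hypothesis is that the current time $\tau$ is a leap, and that $M_\tau\tilde\Lambda_m^{-G}$ is at least $2^m$ and bounds the norms of all earlier return states. This makes $\tau$ a $\tilde\Lambda_m$-fresh time. Lemma 4 preserves the hypothesis, because $\tilde\Lambda_{m+1}^G\le\tilde\Lambda_m^{G+1}$ and $M_\tau\ge2^{m+1}$.

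The trajectory is therefore bounded with probability at most

$$C\sum_{m\ge m_0}(\log m)^Cm^{-\gamma'E},$$

which tends to zero as $m_0\to\infty$. A stabilized plant has a bounded trajectory from every initial state, so the stabilized plants form a null set. They remain null after conditioning on $f\in\mathcal F_k(L,\gamma)$. The conditioned law is the required prior. □

Algorithm 1 does not use $Q$. The prior only identifies which exceptional plants may be neglected.

## V. Transient Complexity Evaluation

*Theorem 2:* Let $2\le k\le\infty$ and fix $0<\delta<1$. For $d=1$,

$$\lim_{L\to\infty}\frac{\log N(L,\delta)}{\log L}=e_k.$$

For any $d$, the lower and upper limits of this ratio lie in $[E_d^-,E_d^+]$. Moreover, for all $L\ge2$,

$$N(L,\delta)\le C\,L^E\log L\,\log(2/\delta), \tag{12}$$

where $E=e_k$ for $d=1$, $E=E_d^+$ in general, and $C$ depends only on $d$ and $k$.

*Proof:* Run Algorithm 1 with $\gamma=0$, so that every $\Lambda_j$ equals $\Lambda=\max(\Lambda_0,4L)$. If $|x_0|\le1$ and $|w_t|\le1$, the algorithm starts at stage 1, condition (11) always holds, and no stage is skipped. Let $m=\lceil c^{-1}\Lambda^E\log(1/\delta)\rceil$. For each $f$, one of the first $m$ events of Lemma 5 occurs with probability at least $1-\delta$. The state then never exceeds $A_{m+1}$, and

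$$\log A_{m+1}=\log^3\Lambda+m\log(4\Lambda^{H+2}).$$

Averaging over the prior and fixing the draws proves (12).

For the lower bounds, take a scheme of Section III, with its exponent $E$, and let $0<\varepsilon<1$. Put

$$\Lambda=L^{1-\varepsilon},\qquad J=\lfloor\Lambda^{E-\varepsilon}\rfloor,$$

and use (7) with $\sigma_j=\Lambda$ for all $j$. Start from $|x_0|=1$ with $w=0$.

By Lemma 3, the step after a leap multiplies the norm by at least $\sqrt\Lambda$, except with probability $O(\Lambda^{-1/2})$. After $\lceil2G\rceil$ such steps the time is $\Lambda$-fresh. Now apply Lemma 4 a total of $J$ times. Each application without failure ends at a fresh time and more than doubles $M_t$. Uniformly over controllers,

$$\Pr\Big\{\sup_t|x_t|\le2^J\Big\}\le C\Lambda^{-1/2}+(\log\Lambda)^C\Lambda^{-\varepsilon}\longrightarrow0. \tag{13}$$

Delete the terms with $j>J+1$ from (7). This leaves $f$ unchanged on $|x|\le2^J$, so it does not affect the event in (13). Since $J$ is polynomial in $L$ and $\|\Phi\|$ has all moments, $\max_{j\le J+1}\|\Phi_j\|\le L^\varepsilon/8$ with probability tending to 1. By (8), conditioning on this event gives a prior on $\mathcal F_k(L,0)$. Under it, the probability in (13) still tends to zero.

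Hence $N(L,\delta)\ge J$ for large $L$. Letting $\varepsilon\downarrow0$ shows that the lower limit is at least $E$. The hull scheme gives $E_d^-$, and the point schemes give values arbitrarily close to $e_k$. □

The lower bounds in Theorems 1 and 2 hold without disturbances and for controllers that know the prior. By conditioning on the draws, they also hold for randomized controllers.

## VI. Concluding Remarks

For the smooth plants (1)–(2), learning w.p.i. in closed loop is weaker than worst-case learning, yet it is not automatic. Every class with $\gamma>0$ is unstabilizable in the worst case. With a prior, the scalar infinitely differentiable class is stabilizable up to and including the growth $|x|(\log|x|)^{1/e}$, and for no larger power of the logarithm.

Three questions remain open. For $d\ge2$, only the leading term $d^2/2$ of the exponent has been determined. The lower bound on $N(L,\delta)$ is for fixed $\delta$, so the factor $\log(2/\delta)$ in (12) has not been shown to be necessary. Finally, stability here means boundedness, as in [9], and the additional cost of tracking a reference has not been evaluated.

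## References

[1] M. C. Campi and M. Vidyasagar, "Learning with prior information," *IEEE Trans. Automat. Contr.*, vol. 46, pp. 1682–1695, 2001.

[2] L. Guo, "On critical stability of discrete-time adaptive nonlinear control," *IEEE Trans. Automat. Contr.*, vol. 42, pp. 1488–1499, 1997.

[3] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*. Berlin: Springer-Verlag, 1983.

[4] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[5] Z. Liu, "A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems," arXiv:2608.08028, 2026.

[6] Z. Liu, "Fundamental limits of adaptive stabilization with an unknown growth exponent," arXiv:2609.02740, 2026.

[7] Z. Liu and C. Li, "Is it possible to stabilize discrete-time parameterized uncertain systems growing exponentially fast?" arXiv:1810.08128, 2018.

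[8] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, pp. 87–91, 1985.

[9] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automat. Contr.*, vol. 45, pp. 2203–2217, 2000.
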